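# MINGLING BY COUNTING: A SHORT VALIDITY PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mingling inequalities of Atamtürk and Günlük strengthen mixed-integer rounding (MIR) on a knapsack constraint by using the upper bounds of the integer variables. Their validity has been established through nested index sets and an MIR step that depends on the point being tested and, in special cases, through superadditive lifting.

We give a short proof that uses neither rounding nor lifting. It compares a number of items with a number of slots. If there are more items than slots, the inequality holds term by term. Otherwise the items fit into the slots, and weighing them proves it. The proof covers the full original statement: any nonnegative right-hand side, any admissible set of mingled variables, and finite or infinite bounds. It also shows that the known sufficient facet condition for the mingling inequality is necessary, and one standard MIR step then gives the validity of the two-step mingling inequalities.

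**Keywords:** Mingling, mixed-integer knapsack set, valid inequalities, facets.

## 1. Introduction

Mingling is a procedure, due to Atamtürk and Günlük [3], for generating cuts from a single constraint with bounded integer variables. It applies to the mixed-integer knapsack set

$$K=\{(x,s)\in\mathbb Z^N\times\mathbb R:\ ax+s\ge b,\ 0\le x\le u,\ s\ge0\},\tag{1}$$

where $N$ is finite, the coefficients $a_i$ are nonzero reals, and each $u_i$ is a positive integer or infinite. We call $ax+s\ge b$ the *base inequality*. The resulting cuts include the continuous cover inequalities of Marchand and Wolsey [9] and the integer cover and pack inequalities of Atamtürk [1]. Atamtürk and Kianfar [4] extend the procedure to $n$ steps, and Bansal and Kianfar [6] extend it to several rows.

The main result of [3] is that, for $b\ge0$, the mingling inequality is valid for $K$. The difficulty is that the inequality has one mingled term for each selected variable, and these terms may have either sign. The proof in [3] arranges them so that their signs change only once, and then rounds with a divisor read off at the change. The lifting approach [1, 9] instead computes a piecewise linear lifting function and proves it superadditive.

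In this paper we show that only the sign of the *sum* of the mingled terms matters. The resulting proof has two cases, each a few lines long, and invokes no other result.

Rounding is needed only for the two-step inequalities, and we recall it now. For $\alpha>0$, let $r=b-\alpha\lfloor b/\alpha\rfloor$ and

$$\mu(t)=r\lfloor t/\alpha\rfloor+\min\{r,\ t-\alpha\lfloor t/\alpha\rfloor\},\qquad t\in\mathbb R.\tag{2}$$

The following is the MIR inequality of Nemhauser and Wolsey [11], with its standard proof (see [10]).

**Lemma 1.** *Suppose that $s+\sum_k c_ky_k\ge b$, where $s\ge0$, every $y_k$ is an integer, and $y_k\ge0$ whenever $c_k/\alpha\notin\mathbb Z$. Then $s+\sum_k\mu(c_k)y_k\ge\mu(b)$.*

*Proof.* Write $c_k=\alpha p_k+r_k$ with $p_k\in\mathbb Z$ and $0\le r_k<\alpha$. Put $\sigma=s+\sum_{r_k\le r}r_ky_k\ge0$ and $z=\sum_kp_ky_k+\sum_{r_k>r}y_k$. Then $\sigma+\alpha z\ge b$, and the claim reads $\sigma\ge r(d+1)$ for the integer $d=\lfloor b/\alpha\rfloor-z$. This is clear if $d\le-1$. Otherwise $\sigma\ge r+\alpha d\ge r(d+1)$. □

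Section 2 shows the argument on three variables. Section 3 gives the general proof and the facet results for $b\ge0$, and Section 4 transfers them to $b\le0$. In Section 5 we compare the proof with earlier ones and identify what it takes from them. Section 6 contains final remarks.

## 2. A small example

Consider the set defined by

$$9x_1+5x_2-13x_3+s\ge3,\qquad x\in\mathbb Z^3_+,\quad x_1\le1,\quad s\ge0.$$

Its mingling inequality is

$$s+3(x_1+x_2-2x_3)+x_3\ge3.\tag{3}$$

Think of a feasible point as having $x_1$ items of weight 9, $x_2$ items of weight 5, and $x_3$ boxes with two slots each. If there are more items than slots, the term $3(x_1+x_2-2x_3)$ alone is at least 3, and (3) holds.

Otherwise, put the items into the slots and fill each empty slot with a dummy of weight 3. There is at most one item of weight 9, so no box weighs more than $9+5=14$. Hence

$$9x_1+5x_2+3(2x_3-x_1-x_2)\le14x_3 .$$

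This says that the left-hand side of (3) is at least that of the base inequality, so (3) holds again.

## 3. A counting proof

Throughout this section $b\ge0$. Let $I=\{i\in N:a_i>0\}$ and $J=\{j\in N:a_j<0\}$. Fix any nonempty set $I^+\subseteq\{i\in I:a_i>b\}$, and put $I^0=I\setminus I^+$ and $\underline a=\min_{i\in I^+}a_i$. We write $x(S)=\sum_{i\in S}x_i$ and $t^+=\max\{t,0\}$, and $\mathbf 1_i$ denotes a unit vector.

### 3.1. The mingling inequality

For each $i\in I^+$, take $u_i$ *items* of weight $a_i$. Let $U=\sum_{i\in I^+}u_i\le\infty$ be the number of items. For an integer $0\le m\le U$, let $A(m)$ be the total weight of the $m$ heaviest items.

For $j\in J$, let $\ell_j$ be the least $m$ with $a_j+A(m)\ge0$. If there is no such $m$, then $U$ is finite and we let $\ell_j=U$. Put $\delta_j=a_j+A(\ell_j)$. The *mingling inequality* is

$$s+\sum_{i\in I^0}a_ix_i+b\Big(x(I^+)-\sum_{j\in J}\ell_jx_j\Big)+\sum_{j\in J}\min\{b,\delta_j\}\,x_j\ \ge\ b.\tag{4}$$

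This is inequality (21) of [3] with its terms collected. Indeed, the number $\bar u_{ij}$ defined there counts the items of type $i$ among the $\ell_j$ heaviest, so $\sum_i\bar u_{ij}=\ell_j$ and $\sum_ia_i\bar u_{ij}=A(\ell_j)$. The set called $\bar J$ there is $\{j\in J:\delta_j<0\}$.

**Proposition 1** ([3, Proposition 1])**.** *The mingling inequality (4) is valid for $K$.*

*Proof.* For $j\in J$, let $(m_j,e_j)=(\ell_j,\delta_j)$ if $\delta_j\le b$, and let $(m_j,e_j)=(\ell_j-1,\,0)$ if $\delta_j>b$. By the definition of $\ell_j$,

$$e_j\ge a_j+A(m_j),\qquad\text{and}\qquad e_j\ge0\ \text{ unless }\ m_j=U.\tag{5}$$

Given $(x,s)\in K$, put $w=s+\sum_{i\in I^0}a_ix_i\ge0$, $X=x(I^+)$ and $M=\sum_{j\in J}m_jx_j$. We show that, for every $\beta\in[b,\underline a]$,

$$w+\beta(X-M)+\sum_{j\in J}e_jx_j\ \ge\ b.\tag{6}$$

For $\beta=b$ this is (4), because $e_j-bm_j=\min\{b,\delta_j\}-b\ell_j$.

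*Case $X>M$.* If $x_j\ge1$, then $m_j\le M<X\le U$, so $e_j\ge0$. Thus every term on the left of (6) is nonnegative, and $\beta(X-M)\ge b$.

*Case $X\le M$.* For each $j\in J$, take $x_j$ boxes with $m_j$ slots each. Choose $x_i$ items of each type $i\in I^+$ and put these $X$ items into distinct slots. Fill the other $M-X$ slots with dummies of weight $\beta$. No dummy is heavier than an item, so a box with $m_j$ slots weighs at most $A(m_j)$. Summing over the boxes and using (5),

$$\sum_{i\in I^+}a_ix_i+\beta(M-X)\ \le\ \sum_{j\in J}A(m_j)x_j\ \le\ \sum_{j\in J}(e_j-a_j)x_j.\tag{7}$$

Hence the left-hand side of (6) is at least $ax+s\ge b$. □

We turn to the strength of (4). The set $K$ is full-dimensional, since $x=0$ and $x=\mathbf 1_i$, $i\in N$, are feasible for all large $s$. A valid inequality therefore defines a facet of $\operatorname{conv}(K)$ exactly when it is tight at $|N|+1$ affinely independent points of $K$. Let

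$$\Delta=\max\big(\{0\}\cup\{-\delta_j:j\in J\}\big).$$

For $j\in J$, let $y^j$ be the vector that selects the $\ell_j$ heaviest items, has $y^j_j=1$, and is zero elsewhere. Then $y^j(I^+)=\ell_j$ and $ay^j=\delta_j$.

The "if" part of the next statement is [3, Proposition 2], and we prove it with the same points. The "only if" part comes from the equality case of (7).

**Proposition 2.** *The mingling inequality (4) defines a facet of $\operatorname{conv}(K)$ if and only if $a_i\le b+\Delta$ for all $i\in I^0$.*

*Proof.* Suppose that the condition holds. Let $y=0$ if $\Delta=0$, and otherwise let $y=y^j$ for some $j$ with $\delta_j=-\Delta$. The following points $(x,s)$ lie in $K$ and satisfy (4) with equality:

$$\begin{array}{ll}
(0,\ b), & \\
(\mathbf 1_i,\ 0), & i\in I^+,\\
(y^j,\ (b-\delta_j)^+), & j\in J,\\
(y+\mathbf 1_i,\ b+\Delta-a_i), & i\in I^0.
\end{array}$$

Each point after the first has a nonzero $x$-coordinate that vanishes at all earlier points, so they are affinely independent.

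Conversely, let (4) be tight at $(x,s)\in K$, and take $\beta=b$ in the preceding proof. A dummy is now strictly lighter than every item, so $X<M$ would make (7), and hence (4), strict. Thus $M\le X\le U$. Since $e_j<0$ forces $m_j=U$, the variables $x_j$ with $e_j<0$ sum to at most one. Therefore $\sum_je_jx_j\ge-\Delta$, and equality in (6) gives $w\le b+\Delta$. If $a_i>b+\Delta$ for some $i\in I^0$, then every tight point also lies on the hyperplane $x_i=0$, and (4) does not define a facet. □

### 3.2. The two-step mingling inequality

Let $\alpha>0$ satisfy $\alpha\lceil b/\alpha\rceil\le\underline a$, and let $\mu$ be as in (2). The *two-step mingling inequality* [3, (31)] is

$$s+\sum_{i\in I^0}\mu(a_i)x_i+\mu(b)\Big(x(I^+)-\sum_{j\in J}\ell_jx_j\Big)+\sum_{j\in J}\mu(\min\{b,\delta_j\})\,x_j\ \ge\ \mu(b).\tag{8}$$

As in [3], it follows by rounding (6).

**Proposition 3** ([3, Proposition 3])**.** *If $\alpha>0$ and $\alpha\lceil b/\alpha\rceil\le\underline a$, then (8) is valid for $K$.*

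*Proof.* Apply Lemma 1 to (6) with $\beta=\alpha\lceil b/\alpha\rceil$, treating $X-M$ as a single integer variable. Its sign does not matter because $\beta/\alpha\in\mathbb Z$. The result is (8), since $\mu(\beta)=\mu(b)$ and

$$\mu(e_j)-\mu(b)m_j=\mu(\min\{b,\delta_j\})-\mu(b)\ell_j.\qquad\square$$

The facet property of (8) is obtained in [3] by appeal to [1, Theorem 6]. For completeness we verify it directly.

**Proposition 4.** *Let $b>0$ and $\delta_j\ge0$ for all $j\in J$. Let $\alpha=a_k$ for some $k\in I$, and put $q=\lceil b/\alpha\rceil$. If $b/\alpha\notin\mathbb Z$, $u_k\ge q$, and the nonempty set $I^+$ equals $\{i\in I:a_i\ge\alpha q\}$, then (8) defines a facet of $\operatorname{conv}(K)$.*

*Proof.* We have $b=\alpha(q-1)+r$ and $\mu(b)=rq$. Also $k\in I^+$ exactly when $q=1$, and in either case $x_k$ has coefficient $r$ in (8). For $0\le t<\alpha q$, write $t=\alpha p+\rho$ with $p\in\mathbb Z$ and $0\le\rho<\alpha$, and set $z(t)=q-1-p$ and $\sigma(t)=(r-\rho)^+$. Then

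$$t+\alpha z(t)+\sigma(t)\ge b\qquad\text{and}\qquad\mu(t)+rz(t)+\sigma(t)=rq.$$

Hence, with $t_j=\min\{b,\delta_j\}$, the following points satisfy the base inequality and are tight for (8):

$$\begin{array}{ll}
((q-1)\mathbf 1_k,\ r)\ \text{ and }\ (q\mathbf 1_k,\ 0), & \\
(\mathbf 1_i,\ 0), & i\in I^+\setminus\{k\},\\
(\mathbf 1_i+z(a_i)\mathbf 1_k,\ \sigma(a_i)), & i\in I^0\setminus\{k\},\\
(y^j+z(t_j)\mathbf 1_k,\ \sigma(t_j)), & j\in J.
\end{array}$$

They respect the bounds because $0\le z(t)<q\le u_k$, and $z(t)=0$ when $k\in I^+$. The first two points differ in $x_k$, and each later point has a nonzero $x$-coordinate that vanishes at all earlier ones. So these $|N|+1$ points are affinely independent. □

*Remark 1.* The conditions $b/\alpha\notin\mathbb Z$ and $u_k\ge q$ are not listed in [3, Proposition 4], but they are assumed in Section 5.2 of [3], on which its proof rests. The second cannot be dropped. For $x_1+3x_2+s\ge2.5$ with $u=(1,1)$, $\alpha=1$ and $I^+=\{2\}$, inequality (8) is $0.5x_1+1.5x_2+s\ge1.5$. It is tight only at $(x_1,x_2,s)=(0,1,0)$.

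## 4. Nonpositive right-hand sides

The case $b\le0$ reduces to the previous one by the exchange of slack variables used in [3, Section 4]. Write $K(a,b)$ for the set (1), and put $t=ax+s-b$. The base inequality says that $t\ge0$, and $s\ge0$ says that $-ax+t\ge-b$. So $(x,s)\mapsto(x,t)$ is an affine bijection from $K(a,b)$ onto $K(-a,-b)$.

Consequently, $\pi x+t\ge\pi_0$ is valid (facet-defining) for $K(-a,-b)$ if and only if

$$(a+\pi)x+s\ge b+\pi_0$$

is valid (facet-defining) for $K(a,b)$. For $b\le0$, this turns (4) and (8), written for $K(-a,-b)$, into the symmetric inequalities (37) and (40) of [3]. Propositions 1–4 carry over, with their hypotheses imposed on $(-a,-b)$.

## 5. Connections with other proofs

### 5.1. The original proof

The proof in [3] first treats separately the points with $x_j\ge1$ for some $j\in\bar J$. For any other point, it takes the most negative coefficient $a_j$ in the support and derives from it a pivot index in $I^+$. It uses the nestedness of the mingling sets to show that the mingled terms are nonpositive before the pivot and nonnegative after it. It then replaces all their coefficients by the pivot coefficient and applies MIR with that divisor.

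We keep two devices from [3]. The passage from $\ell_j$ to $m_j$ corresponds to the passage from $\bar u$ to $\tilde u$ in (23) there, and our family (6) corresponds to (34) there. The mingling sets, the pivot, the sign analysis and the rounding step are all replaced by the comparison of $X$ with $M$. The set $\bar J$ needs no separate case, since one box with $U$ slots already forces $X\le M$.

### 5.2. Superadditive lifting

For particular choices of $I^+$, the inequalities above were first found by lifting, by Marchand and Wolsey [9] for 0-1 variables and by Atamtürk [1] for bounded integer variables. Li, Wang, Chen and Dai [8] recently extended the inequalities of [1] to sets defined by a concave function, again by lifting. This route has three parts: a closed form for the lifting function, a proof of its superadditivity, and a theorem on sequence-independent lifting [2, 7, 13].

The sums $A(m)$ of the heaviest weights go back to Balas [5]. The first inequality in (7) is a form of their subadditivity, which is a familiar tool for lifted cover inequalities (see, for example, [7, 12]). Our contribution is to observe that this fact about integer arguments suffices, and that no property of a piecewise linear function of a real argument has to be checked.

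*Remark 2.* Superadditivity in fact follows from Proposition 1. For $t>0$, let $\pi(t)=\min\{b,\delta\}-b\ell$ be the coefficient that (4) assigns to a variable with $a_j=-t$. Consider two variables with coefficients $-t_1$ and $-t_2$, and let $\ell$ and $\delta$ be the values belonging to $t_1+t_2$. Set both variables to one, select the $\ell$ heaviest items, and take $s=(b-\delta)^+$. This point is feasible, and (4) gives

$$\pi(t_1)+\pi(t_2)\ \ge\ b-(b-\delta)^+-b\ell\ =\ \pi(t_1+t_2).$$

Thus $-\pi$ is superadditive on $(0,\infty)$.

## 6. Final remarks

The upper bounds enter the validity proof in only two ways: a point selects at most $U$ items, and any $m$ of them weigh at most $A(m)$. Accordingly, the cuts can be defined and computed from the partial sums $A(m)$ alone, without forming the mingling sets. We have not treated the $n$-step and multi-row extensions of [4, 6]. It would be interesting to see how much of their analysis the same counting argument can replace.
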